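# A Common Periodic Protocol Approaches the Centralized Accuracy Limit in the Synchronization of Heterogeneous Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best mean-square accuracy with which heterogeneous continuous-time linear agents can follow a leader when they all run the same linear protocol on diffusive output measurements. The agents belong to an arbitrary compact set of minimal systems, and the leader's frequencies lie in a known compact set on which a constant-rank condition holds. The graph is fixed, directed and of any size, with given bounds on the in-degrees and on the mean hitting time of the leader. Assuming a common clock, noise-free measurements and a sampling step chosen by the designer, we construct one periodic protocol of order $2m+2$, where $m$ is the number of inputs, that brings every agent arbitrarily close to the accuracy limit of a centralized controller knowing all the models. Controllers exchange no messages, and no matching, minimum-phase or sign condition is needed. The bounds on states and inputs depend neither on the graph nor on the requested accuracy. The proof rests on a noncommutative polynomial that approximately cancels the Laplacian in all admissible networks at once. Scalability does have a price in sampling rate, which we compute exactly for unstable scalar agents with unknown input signs.

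## I. Introduction

A scalable synchronization protocol is designed once and then copied to every agent, whatever the size of the network. When the agents differ, such a protocol cannot be tailored to any of them. We ask how much accuracy is lost as a result.

Exact synchronization by linear time-invariant protocols requires a common internal model [2]. Without one, strong coupling yields practical synchronization under structural conditions on the agents [3], [4]. General heterogeneous linear agents have been treated by individually designed protocols, which either exchange controller variables [5], [6] or require minimum-phase agents [7]. Common protocols are available for bounded perturbations of a nominal agent [8], and for agents that share their persistent modes and meet a phase condition [9]. Unknown input signs are usually handled by nonlinear Nussbaum-type gains, for particular classes of agents [10].

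Our starting point is the work of Ardelean, Casadei and Frasca [1]. They obtain a common static gain from LMIs of fixed dimension and certify it by a small-gain argument. They associate arbitrarily small errors with full actuation or matched heterogeneity, and regard this restriction as the price of a size-independent design [1, Remark 3]. They leave open how far the conservatism can be reduced and how to treat heterogeneous input matrices.

We answer both questions for protocols that may use a clock and a few scalar registers. The agents range over a compact set of minimal systems, the graphs are fixed with bounded in-degrees and hitting times, and the measurements are noise-free. The contributions are the following.

- We show that any continuous family of stabilizing model-based laws, each with direct access to the leader and independent of the scaling of the input, can be approximated by one common sampled-data protocol. The approximation is uniform in time and in the network (Theorem 1).
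- We give a formula for the smallest mean-square error that any controller can achieve against a leader with finitely many frequencies. Under a constant-rank condition, a common protocol approaches it for all agents simultaneously (Theorem 2). In the continuous-time model of [1], this covers every compact set of controllable agents, and the matching obstruction turns out to bind centralized controllers as well.
- We find the exact sampling threshold for unstable scalar agents with unknown input signs. If $\kappa$ is the product of the degree and hitting-time bounds, the admissible step is of order $\exp(-\pi^2\sqrt{\kappa/8})$, against $1/\kappa$ for known signs (Theorem 3).

The closest earlier work concerns linear periodic control, whose advantages have long been known [11], [12]. Miller [13] obtains near-optimal LQR performance for a single plant from a compact set, by approximating the optimal law with a polynomial in the Markov parameters and evaluating it through probing. Our Lemma 3 adapts his idea. Miller and Davison [14] approach centralized performance with decentralized controllers designed for a known plant.

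A heterogeneous network presents a different difficulty. Probing reveals the Markov parameters only after multiplication by an unknown Laplacian. The resulting matrices do not commute and have unbounded dimension, so neither the Weierstrass theorem nor polynomial filtering of a single network matrix [15] applies directly. We assemble them into one matrix whose spectrum avoids the imaginary axis, and use this gap to separate the agents from the graph.

Section II recalls three approximation results and Section III states the problem. Section IV contains the theorems and proofs. Examples and conclusions follow in Sections V and VI.

### Notation

- The imaginary unit is $\imath$, the Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones.
- For a stacked vector $v=\operatorname{col}(v_1,\dots,v_N)$ we set $\|v\|=\max_i|v_i|$. Matrix norms are the induced ones. Inequalities between real vectors are entrywise.
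- $X^*$ is the conjugate transpose and $X^\dagger$ is the Moore–Penrose inverse.
- For a signal $f$, $\operatorname{rms}(f)^2=\limsup_{t\to\infty}\frac1t\int_0^t|f|^2$.

## II. Preliminaries on Polynomial Approximation

Let $\mathcal K\subset\mathbb C\setminus\{0\}$ be the union of one or two disjoint compact convex sets with nonempty interiors, each symmetric about the real axis. Its complement is connected.

**Runge's theorem** [16, Ch. 13]. The function $1/z$ is a uniform limit of polynomials on $\mathcal K$.

**Cauchy's estimate.** If the spectrum of a matrix $X$ lies in the interior of $\mathcal K$ and $f$ is holomorphic near $\mathcal K$, then

$$
\|f(X)\|\le\frac{\operatorname{length}(\partial\mathcal K)}{2\pi}\,\max_{z\in\partial\mathcal K}\|(zI-X)^{-1}\|\,\max_{\mathcal K}|f| .\tag{1}
$$

The dimension of $X$ does not appear in this bound.

**The Bernstein–Walsh lemma** [17, Sec. 5.5]. Let $g_{\mathcal K}$ be the value at $0$ of the Green function of the complement of $\mathcal K$ with pole at infinity. Every polynomial $P$ of degree at most $k$ satisfies

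$$
|P(0)|\le e^{kg_{\mathcal K}}\max_{\mathcal K}|P| .\tag{2}
$$

Conversely, if $g'<g_{\mathcal K}$ and $k$ is large, some such $P$ has $P(0)=1$ and $\max_{\mathcal K}|P|\le e^{-kg'}$.

In both existence statements the coefficients can be taken real, by averaging $P(z)$ with $\overline{P(\bar z)}$.

## III. Problem Formulation

### A. Network Model

A leader, indexed by $0$, produces a signal $y_0(t)\in\mathbb R^p$. The followers are

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad i=1,\dots,N,\tag{3}
$$

with $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. The continuous-time model of [1] has $B_i=B$ and $C_i=I$.

**Assumption 1 (Compact heterogeneity).** The triples $\theta_i=(A_i,B_i,C_i)$ belong to a known set $\Theta$ of controllable and observable triples, with orders between $1$ and $n$. The triples of each order form a compact set.

We write $G_\theta(s)=C(sI-A)^{-1}B$. There is no restriction on the size of $\Theta$.

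The graph has constant weights $a_{ij}\ge0$, with $a_{ii}=0$ and in-degrees $d_i=\sum_{j=0}^Na_{ij}$. Let $L\in\mathbb R^{N\times N}$ be the follower block of its Laplacian, so that $L_{ii}=d_i$ and $L_{ij}=-a_{ij}$ for $i\neq j$. With errors $e_i=y_i-y_0$, the only measurement available to follower $i$ is

$$
\zeta_i=\sum_{j=0}^Na_{ij}(y_i-y_j)=\sum_{j=1}^NL_{ij}e_j .\tag{4}
$$

If the graph has a spanning tree rooted at the leader, then $L$ is a nonsingular M-matrix and $L^{-1}$ has nonnegative entries.

**Assumption 2 (Uniform connectivity).** The graph has a spanning tree rooted at the leader and, for known constants $\bar d$ and $H$,

$$
d_i\le\bar d\quad\text{for all }i,\qquad L^{-1}\mathbf 1\le H\mathbf 1 .
$$

The entry $(L^{-1}\mathbf 1)_i$ is the mean time needed to reach the leader by a random walk that starts at $i$ and has jump rates $a_{ij}$. Every rooted graph satisfies the assumption for some $\bar d,H$, and each pair with $\bar dH\ge1$ allows graphs of every size. A network is *admissible* if it satisfies Assumptions 1 and 2.

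**Assumption 3 (Leader).** For a known compact set $\Omega=-\Omega\subset\mathbb R$,

$$
y_0(t)=\sum_\omega\hat y_\omega e^{\imath\omega t}+y_0^{\rm tr}(t).
$$

The sum is real and runs over finitely many distinct $\omega\in\Omega$, and $y_0^{\rm tr}$ is an output of an autonomous Hurwitz linear system.

Neither the frequencies nor their number are known. We call $M=\sum_\omega|\hat y_\omega|$ the amplitude of the leader.

**Definition 1 (Common protocol).** A *common protocol* with step $h>0$ is a law

$$
\begin{aligned}
\eta_i[k+1]&=A^c_k\eta_i[k]+B^c_k\zeta_i(kh),\qquad \eta_i[0]=0,\\
u_i(t)&=C^c_k\eta_i[k]+D^c_k\zeta_i(kh),\qquad kh\le t<(k+1)h,
\end{aligned}\tag{5}
$$

whose real matrices depend neither on $i$ nor on the network. Its *order* is the dimension of $\eta_i$. It is *periodic* if the matrices are periodic in $k$.

### B. Practical Synchronization Objective

The output phasors that agent $\theta$ can sustain at frequency $\omega$ form the subspace

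$$
\mathcal V_\theta(\omega)=\{Cx:\ (\imath\omega I-A)x=Bu\text{ for some }u\in\mathbb C^m\}\subset\mathbb C^p .
$$

Let $\Pi_\theta(\omega)$ be the orthogonal projector onto it, and define

$$
y_i^\circ(t)=\sum_\omega\Pi_{\theta_i}(\omega)\hat y_\omega e^{\imath\omega t},\qquad
\mathcal E_i^2=\sum_\omega\big|(I-\Pi_{\theta_i}(\omega))\hat y_\omega\big|^2 .\tag{6}
$$

Thus $\mathcal E_i=\operatorname{rms}(y_i^\circ-y_0)$. Lemma 1 below shows that this is a lower bound even for centralized controllers.

**Assumption 4 (Constant rank).** The dimension of $\mathcal V_\theta(\omega)$ is constant on $\Theta\times\Omega$.

For $C=I$, controllability gives $\dim\mathcal V_\theta(\omega)=\operatorname{rank}B$. The assumption is then automatic when the input matrices have the same rank.

**Problem 1.** Given $\Theta,\Omega,\bar d,H$ and $\varepsilon>0$, find a common protocol that keeps the states bounded and achieves $\operatorname{rms}(e_i)\le\mathcal E_i+\varepsilon M$ for every follower of every admissible network.

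## IV. Main Results

We first prove the lower bound (Lemma 1) and show how to cancel the graph (Lemma 2 and Proposition 1). We then design an individual law for each agent (Proposition 2) and evaluate it by a common protocol (Lemma 3). Theorems 1 and 2 combine these steps, and Theorem 3 concerns the sampling rate.

### A. A Lower Bound for All Controllers

**Lemma 1 (Accuracy limit).** Under Assumption 3, every solution of (3) with locally integrable $u_i$ and $\operatorname{rms}(x_i)<\infty$ satisfies $\operatorname{rms}(e_i)\ge\mathcal E_i$. If $C_i=I$, the condition on $x_i$ can be dropped.

*Proof.* Omit the index $i$. Put $q_\omega=(I-\Pi_\theta(\omega))\hat y_\omega$ and $q(t)=\sum_\omega q_\omega e^{\imath\omega t}$. The row vector $[\,q_\omega^*C\ \ 0\,]$ annihilates the kernel of $[\,\imath\omega I-A\ \ {-B}\,]$. Hence there is $b_\omega$ with

$$
q_\omega^*C=b_\omega^*(\imath\omega I-A),\qquad b_\omega^*B=0 .
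$$

Whatever the input,

$$
\frac{d}{dt}\big(e^{-\imath\omega t}b_\omega^*x\big)=-e^{-\imath\omega t}q_\omega^*y .
$$

Since $\operatorname{rms}(x)<\infty$, there are times $t_k\to\infty$ at which $x(t_k)$ stays bounded. Therefore $t_k^{-1}\int_0^{t_k}q^*y\to0$, whereas $t_k^{-1}\int_0^{t_k}q^*y_0\to\mathcal E^2$. The Cauchy–Schwarz inequality gives $\mathcal E^2\le\mathcal E\operatorname{rms}(e)$.

If $C=I$ and $\operatorname{rms}(x)=\infty$, then $\operatorname{rms}(e)=\infty$. ∎

### B. Cancellation of the Graph

Fix $r\ge2n$. Let $\mu(\theta)\in\mathbb R^\ell$, with $\ell=rmp$, list the entries of the Markov parameters $CA^kB$ for $0\le k<r$. The difference $G_{\theta'}-cG_\theta$ has a realization of order at most $2n$, so the Cayley–Hamilton theorem gives

$$
\mu(\theta')=c\,\mu(\theta)\iff G_{\theta'}=c\,G_\theta .\tag{7}
$$

By minimality and compactness, there are constants with $0<\mu_-\le|\mu(\theta)|\le\mu_+$ on $\Theta$.

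For a function $f:\Theta\to\mathbb R$, write $[f]=\operatorname{diag}(f(\theta_1),\dots,f(\theta_N))$. Define

$$
Z_\nu=L\,[\mu_\nu],\qquad\nu=1,\dots,\ell .\tag{8}
$$

These are the matrices that the followers can apply to a stored vector by probing.

To treat them together, take real symmetric matrices $\gamma_1,\dots,\gamma_\ell$ with

$$
\gamma_\nu^2=I,\qquad\gamma_\nu\gamma_{\nu'}=-\gamma_{\nu'}\gamma_\nu\quad(\nu\ne\nu').\tag{9}
$$

The classical Jordan–Wigner choice, of size $2^\ell$, is

$$
\gamma_\nu=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(\nu-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(\ell-\nu)} .
$$

Set $\mathbf Z=\sum_\nu Z_\nu\otimes\gamma_\nu$.

**Lemma 2 (Size-independent spectral gap).** For every admissible network and every $t\in\mathbb R$,

$$
\|\mathbf Z\|\le2\bar d\mu_+,\qquad\|(\mathbf Z-\imath tI)^{-1}\|\le H/\mu_- .
$$

Moreover,

$$
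\mathbf Z^{-1}=\sum_\nu J_\nu\otimes\gamma_\nu,\qquad J_\nu=\big[\mu_\nu/|\mu|^2\big]\,L^{-1}.\tag{10}
$$

*Proof.* Let $\Gamma_i=\sum_\nu\mu_\nu(\theta_i)\gamma_\nu$ and $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_N)$. Each $\Gamma_i$ is symmetric, and (9) gives $\Gamma_i^2=|\mu(\theta_i)|^2I$. Since $\mathbf Z=(L\otimes I)\Gamma$, the first bound and (10) follow.

For the resolvent, write

$$
\mathbf Z-\imath tI=(L\otimes I-\imath t\Gamma^{-1})\,\Gamma ,
$$

and suppose that $(L\otimes I-\imath t\Gamma^{-1})v=w$. The symmetry of $\Gamma_i^{-1}$ gives

$$
d_i|v_i|\le|(d_iI-\imath t\Gamma_i^{-1})v_i|\le\sum_{j=1}^Na_{ij}|v_j|+\|w\| .
$$

Thus $L\operatorname{col}(|v_1|,\dots,|v_N|)\le\|w\|\mathbf 1$. Multiplication by the nonnegative matrix $L^{-1}$ yields $\|v\|\le H\|w\|$. Together with $\|\Gamma^{-1}\|\le1/\mu_-$, this proves the second bound. ∎

Call a function $f$ on $\Theta$ *covariant* if $f(\theta')=f(\theta)/c$ whenever $G_{\theta'}=cG_\theta$ for a real $c\ne0$. For a feedback gain, this says that the closed loop does not depend on the state coordinates or on the unit and polarity of the input.

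**Proposition 1 (Cancellation).** Let $f:\Theta\to\mathbb R$ be continuous and covariant. For every $\varepsilon>0$ there is a real polynomial $\pi$ in $\ell$ noncommuting variables such that

$$
\big\|\pi(Z_1,\dots,Z_\ell)\,L-[f]\big\|\le\varepsilon
$$

for every admissible network, of any size.

*Proof.* Consider bounded families that assign a real $N\times N$ matrix to each admissible network. With the supremum of the norms, they form a Banach algebra. Let $\mathfrak A$ be the closed subalgebra generated by $I,Z_1,\dots,Z_\ell$. Since $\|L\|\le2\bar d$, it suffices to prove that $[f]L^{-1}\in\mathfrak A$.

*Step 1: each $J_\nu$ belongs to $\mathfrak A$.* Let

$$
\mathcal K=\{z:\ |z|\le4\bar d\mu_+,\ \ |\operatorname{Re}z|\ge\mu_-/(2H)\}.
$$

By Lemma 2 and the Neumann series, the resolvent of $\mathbf Z$ has norm at most $2H/\mu_-$ when $|\operatorname{Re}z|\le\mu_-/(2H)$, and at most $1/(2\bar d\mu_+)$ when $|z|\ge4\bar d\mu_+$. The spectrum of $\mathbf Z$ therefore lies in the interior of $\mathcal K$, with a bound on the resolvent along $\partial\mathcal K$ that is common to all admissible networks. Runge's theorem and (1) provide real polynomials $\phi_k$ with $\phi_k(\mathbf Z)\to\mathbf Z^{-1}$ uniformly over these networks.

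Apply the linear map determined by

$$
X\otimes Y\longmapsto2^{-\ell}\operatorname{tr}(\gamma_\nu Y)\,X .
$$

It is a fixed linear combination of $N\times N$ submatrices, so its norm is bounded independently of $N$. It sends $\phi_k(\mathbf Z)$ to a real polynomial in $Z_1,\dots,Z_\ell$ whose coefficients do not depend on the network. By (9) and (10), it sends $\mathbf Z^{-1}$ to $J_\nu$. Hence $J_\nu\in\mathfrak A$.

*Step 2: diagonal matrices.* The Laplacian cancels in the product

$$
J_\nu Z_{\nu'}=\big[\mu_\nu\mu_{\nu'}/|\mu|^2\big]\in\mathfrak A .
$$

These functions are the entries of $\Psi(\theta)=\mu\mu^\top/|\mu|^2$. By the Weierstrass theorem, $[\varphi\circ\Psi]\in\mathfrak A$ for every continuous real function $\varphi$ on the compact set $\Psi(\Theta)$.

*Step 3: conclusion.* By (7) and covariance, $f\mu_\nu$ is constant on the fibers of $\Psi$. Since $\Theta$ is compact, $f\mu_\nu=\varphi\circ\Psi$ for a continuous $\varphi$. Therefore

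$$
[f]L^{-1}=\sum_\nu[f\mu_\nu]\,J_\nu\in\mathfrak A .\qquad∎
$$

### C. Protocol Synthesis

We first describe the laws that a follower could use if it knew its own model and state and had direct access to the leader.

**Definition 2 (Reference law).** A *reference law* is a matrix polynomial $F_\theta(s)=\sum_{k=0}^rF_k(\theta)s^k$ with continuous covariant coefficients $F_k:\Theta\to\mathbb R^{m\times p}$, such that $A+BK_\theta$ is Hurwitz for all $\theta\in\Theta$, where $K_\theta=\sum_kF_k(\theta)CA^k$. It prescribes the input

$$
\mathcal F_i(x,t)=\sum_{k=0}^rF_k(\theta_i)\,e_i^{[k]}=K_{\theta_i}x_i-F_{\theta_i}\big(\tfrac d{dt}\big)y_0(t),\tag{11}
$$

where $e_i^{[k]}=C_iA_i^kx_i-y_0^{(k)}(t)$.

We take $r\ge2n$, adding zero coefficients if necessary. The signals $x^\star,u^\star,y^\star$ are those of the $N$ uncoupled loops (3), (11), with $x^\star(0)=x(0)$.

If $C=I$ and $B$ is common, covariance imposes no restriction: $G_{\theta'}=cG_\theta$ forces $c=1$, and then $A'=A$ by controllability. In that case every continuous stabilizing design $u_i=K(A_i)(x_i-y_0)$ is a reference law.

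**Proposition 2 (Near-optimal reference law).** Under Assumptions 1 and 4, there are $c_0,\lambda>0$ with the following property. For every $\varepsilon\in(0,1]$, some reference law satisfies, for all $\theta\in\Theta$, $\omega\in\Omega$ and $t\ge0$,

$$
\|e^{(A+BK_\theta)t}\|\le c_0e^{-2\lambda t},\qquad\|K_\theta\|+\|F_\theta(\imath\omega)\|\le c_0,\qquad\|\mathcal T_\theta(\imath\omega)-\Pi_\theta(\omega)\|\le\varepsilon .\tag{12}
$$

Here $\mathcal T_\theta$ is the transfer matrix from $y_0$ to $y^\star$.

*Proof.* *Normalization.* Let $O=\operatorname{col}(C,CA,\dots,CA^{n-1})$. Multiplying the state by $(O^\top O)^{1/2}$ and the input by $\|OB\|$ produces a triple with $O^\top O=I$ and $\|B\|=1$. These changes are continuous in $\theta$ and leave $\mathcal V_\theta$ unchanged.

By uniqueness of minimal realizations, two normalized triples with proportional transfer matrices are related by

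$$
(A,B,C)\mapsto(UAU^\top,\ \sigma UB,\ CU^\top),\qquad U^\top U=I,\quad\sigma=\pm1 .\tag{13}
$$

It suffices to construct $F$ on normalized triples so that (13) changes it into $\sigma F$. Undoing the input scaling then gives a covariant law.

*Structure of the law.* Let $K=-B^\top P$, where $P$ is the stabilizing solution of $A^\top P+PA-PBB^\top P+I=0$. It depends continuously on $\theta$. Put

$$
Q(s)=\sum_{k=0}^{n-1}(CA^k)^\top s^k,\qquad
R(s)=\begin{bmatrix}(A-sI)Q(s)\\ I-CQ(s)\end{bmatrix},\qquad
F=KQ-WR,
$$

where the real matrix polynomial $W(s)$ is to be chosen. The coefficients of $Q$ and $R$ satisfy $\sum_kQ_kCA^k=I$ and $\sum_kR_kCA^k=0$. Hence $K_\theta=K$ for every $W$, and compactness gives the first bound in (12).

With $\xi=x-Q(\frac d{dt})y_0$ and $\rho=\operatorname{col}(\rho_1,\rho_2)=R(\frac d{dt})y_0$, the loop reads

$$
\dot\xi=A\xi+Bu+\rho_1,\qquad e=C\xi-\rho_2,\qquad u=K\xi+W\big(\tfrac d{dt}\big)\rho .\tag{14}
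$$

*Optimal phasors.* For a complex vector $\rho$, consider minimizing $|C\xi-\rho_2|$ subject to $(\imath\omega I-A)\xi-Bu=\rho_1$. Let $E=[\,\imath\omega I-A\ \ {-B}\,]$ and $\tilde C=[\,C\ \ 0\,]$. A minimizer is

$$
\begin{bmatrix}\xi\\u\end{bmatrix}=E^\dagger\rho_1+\big(\tilde C(I-E^\dagger E)\big)^\dagger\big(\rho_2-\tilde CE^\dagger\rho_1\big).
$$

The matrix $E$ has full row rank, and $\tilde C(I-E^\dagger E)$ has range $\mathcal V_\theta(\omega)$. By Assumption 4, both pseudoinverses are continuous in $(\theta,\omega)$. Define the continuous matrix $W^\circ$ by $W^\circ(\theta,\omega)\rho=u-K\xi$.

If $W(\imath\omega)=W^\circ(\theta,\omega)$, this minimizer is the unique steady-state phasor of (14). For $\rho=R(\imath\omega)\hat y$, the substitution $x=\xi+Q(\imath\omega)\hat y$ turns the problem into minimizing $|Cx-\hat y|$ subject to $(\imath\omega I-A)x=Bu$. The optimal output is therefore $\Pi_\theta(\omega)\hat y$. For general $W$, it follows that

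$$
\mathcal T_\theta(\imath\omega)-\Pi_\theta(\omega)=C(\imath\omega I-A-BK)^{-1}B\,\big(W(\imath\omega)-W^\circ(\theta,\omega)\big)R(\imath\omega).\tag{15}
$$

*Polynomial approximation.* Take a fine finite partition of unity on $\Omega$ and approximate its members by real polynomials $\psi_l$. For suitable nodes $\omega_l\in\Omega$, the function

$$
\tilde W(\theta,\omega)=\sum_l\psi_l(\omega)W^\circ(\theta,\omega_l)
$$

is as close to $W^\circ$ as desired, uniformly on $\Theta\times\Omega$. Since $W^\circ(\theta,-\omega)=\overline{W^\circ(\theta,\omega)}$, the same holds for

$$
W(\imath\omega):=\tfrac12\big(\tilde W(\theta,\omega)+\overline{\tilde W(\theta,-\omega)}\big).
$$

This is a polynomial in $\imath\omega$ with real coefficients that are continuous in $\theta$. Make the approximation error at most $1$, and so small that (15) has norm at most $\varepsilon$. This gives the other two bounds in (12), with $c_0$ independent of $\varepsilon$.

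Finally, (13) changes $K$, $Q$, $R$ and $W$ into $\sigma KU^\top$, $UQ$, $\operatorname{diag}(U,I)R$ and $\sigma W\operatorname{diag}(U^\top,I)$. Hence it changes $F$ into $\sigma F$. ∎

We now evaluate (11) from the measurements (4). Each follower has four registers: a held input $\bar u_i\in\mathbb R^m$, an accumulator $\hat u_i\in\mathbb R^m$, and two scalars $v_i,\hat v_i$. For a protocol whose period has duration $T$, let $t_j=jT$, let $\bar u^j$ be the stacked held input on $[t_j,t_{j+1})$, and put

$$
Y(t)=\max_{0\le k\le r+1}|y_0^{(k)}(t)|,\qquad S_j=\|x(t_j)\|+\|\bar u^j\|+\max_{[t_j,t_{j+1}]}Y .
$$

**Lemma 3 (Evaluation by probing).** For every reference law and every $\beta>0$, there is a periodic common protocol of order $2m+2$, with $T\le\beta$, such that

$$
\begin{aligned}
\|u(t)-\bar u^j\|+\|x(t)-x(t_j)\|&\le\beta S_j\qquad(t_j\le t<t_{j+1}),\\
\|\bar u^{j+1}-\mathcal F(x(t_j),t_j)\|&\le\beta S_j
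\end{aligned}\tag{16}
$$

for all admissible networks, all $y_0\in C^{r+1}$ and all $j\ge0$.

*Proof.* In this proof, $\zeta_{(b)}\in\mathbb R^N$ collects the $b$-th components of the $\zeta_i$, and similarly for other signals. Write $Z_{k,b,a}$ for the matrix (8) associated with entry $(b,a)$ of $CA^kB$, and set $Z_{-1,b,a}=0$. While the input is constant, differentiation of (4) gives

$$
\zeta_{(b)}^{(k)}=L\,e_{(b)}^{[k]}+\sum_{a=1}^mZ_{k-1,b,a}\,u_{(a)},\qquad0\le k\le r .\tag{17}
$$

*The quantity to be computed.* Apply Proposition 1 to every entry of every $F_k$, with tolerance $\varepsilon_1$. Then

$$
\mathcal F_{(a)}(x(t_j),t_j)=\sum_{k,b}\pi_{k,a,b}(Z)\,L\,e_{(b)}^{[k]}(t_j)+O(\varepsilon_1)S_j ,\tag{18}
$$

where the implied constant depends only on $\Theta$ and $r$. Fix $\varepsilon_1$ so that the total error in (18), over all $a$, is at most $\beta S_j/2$.

By (17), the sum in (18) is a fixed finite linear combination of terms $Z_{\nu_1}\cdots Z_{\nu_s}w$. In each term, the seed $w$ is either a component $\bar u^j_{(a')}$ or the value of (17) at $t_j$ for $u=\bar u^j$.

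*The operations.* Divide time into slots of $r+1$ sampling steps, and keep the input constant in each slot. During a slot starting at time $t$, every follower can add to $\hat v_i$ any fixed multiple of its entry of

$$
\mathsf D^k\zeta_{(b)}=h^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\zeta_{(b)}(t+lh),\qquad k\le r .
$$

The protocol uses three operations. The input is $\bar u$ unless stated otherwise, and $\hat v$ is cleared after each operation.

1. *Load.* Either copy a component of $\bar u$ into $v$, or accumulate $\mathsf D^k\zeta_{(b)}$ in $\hat v$ and copy it into $v$.
2. *Multiply by $Z_{k-1,b,a}$.* In one slot, add $-h^{-1/2}\mathsf D^k\zeta_{(b)}$ to $\hat v$. In the next slot, increase the $a$-th input by $h^{1/2}v$ and add $h^{-1/2}\mathsf D^k\zeta_{(b)}$ to $\hat v$. Then copy $\hat v$ into $v$.
3. *Store.* Add a fixed multiple of $v$ to a component of $\hat u$.

During one period, each term is loaded, multiplied by its factors from right to left, and stored. At the end, $\hat u$ is copied into $\bar u$ and the other registers are cleared. This is a periodic protocol of the form (5). Its number of steps per period depends neither on $h$ nor on the network.

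*The errors.* Let $h\le1$. The implied constants below may depend on the chosen polynomials, but not on $h$, $j$ or the network. We claim, by induction over the finitely many operations, that

$$
\|v\|=O(1)S_j,\qquad\|u(t)-\bar u^j\|=O(h^{1/2})S_j,\qquad\|x(t)-x(t_j)\|=O(h)S_j .\tag{19}
$$

The bound on $v$ at the start of an operation gives the other two bounds during that operation. Inside a slot, the derivatives of $\zeta$ up to order $r+1$ are then $O(1)S_j$. Also, $e^{[k]}$ differs from $e^{[k]}(t_j)$ by $O(h)S_j$. Thus (17) gives

$$
\mathsf D^k\zeta_{(b)}=L\,e^{[k]}_{(b)}(t_j)+\sum_aZ_{k-1,b,a}\,u_{(a)}+O(h)S_j .
$$

A load therefore returns its seed with error $O(h)S_j$. In a multiplication, the terms common to the two slots cancel, and the result is $Z_{k-1,b,a}v+O(h^{1/2})S_j$. The new value of $v$ is again $O(1)S_j$, which proves (19).

Since the $Z_\nu$ are uniformly bounded, the sum in (18) is computed with error $O(h^{1/2})S_j$. Taking $h$ small gives (16) and $T\le\beta$. ∎

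### D. Synchronization Result

**Theorem 1 (One protocol reproduces individual designs).** Let Assumptions 1 and 2 hold. Fix a reference law, and constants $c_0,\lambda>0$ such that $\|e^{(A+BK_\theta)t}\|\le c_0e^{-2\lambda t}$ on $\Theta$. For every $\varepsilon>0$, there is a periodic common protocol of order $2m+2$ and period $T\le\varepsilon$ with the following property.

Take any admissible network, any $\alpha\in[0,\lambda]$ and any $y_0\in C^{r+1}$ with $Y(t)\le\bar Ye^{-\alpha t}$. Put $\Sigma=\|x(0)\|+\bar Y$. Then

$$
\begin{aligned}
\|x(t)-x^\star(t)\|&\le\varepsilon e^{-\alpha t}\Sigma\qquad(t\ge0),\\
\|u(t)-u^\star(t)\|&\le\varepsilon e^{-\alpha t}\Sigma\qquad(t\ge T),
\end{aligned}\tag{20}
$$

and $\|u(t)\|\le\varepsilon\Sigma$ for $t<T$.

*Proof.* Use Lemma 3 with $\beta\le1$. Below, $c$ denotes constants that depend only on $\Theta$, the reference law, $c_0$ and $\lambda$. In particular they do not depend on $\beta$. Let

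$$
\Delta(t)=u(t)-\mathcal F(x(t),t),\qquad s_j=\max_{l\le j}e^{\alpha t_l}S_l .
$$

For $t\in[t_j,t_{j+1})$ and $j\ge1$, compare $u(t)$ successively with $\bar u^j$, $\mathcal F(x(t_{j-1}),t_{j-1})$ and $\mathcal F(x(t),t)$. By (16) and $T\le\beta$,

$$
\|\Delta(t)\|\le c\beta(S_{j-1}+S_j)\le c\beta e^{-\alpha t}s_j .\tag{21}
$$

On the first period, whose length is at most $\beta$, we have $\|\Delta\|\le cS_0$.

The difference $\tilde x=x-x^\star$ starts at zero and obeys

$$
\dot{\tilde x}_i=(A_i+B_iK_{\theta_i})\tilde x_i+B_i\Delta_i .
$$

Variation of constants, applied to $\tilde x$ and to $x^\star$, gives

$$
e^{\alpha t}\|\tilde x(t)\|\le c\beta s_j\quad(t\le t_{j+1}),\qquad e^{\alpha t}\|x^\star(t)\|\le c\Sigma\quad(t\ge0).\tag{22}
$$

By (16), $\|\bar u^{j+1}\|\le c(\|x(t_j)\|+Y(t_j))+\beta S_j$. Combining this with (22), we obtain

$$
e^{\alpha t_{j+1}}S_{j+1}\le c_1\Sigma+c_1\beta s_j
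$$

for a constant $c_1\ge1$ of the same kind as $c$. Since $\bar u^0=0$, we have $s_0\le\Sigma$. If $c_1\beta\le\frac12$, induction yields $s_j\le2c_1\Sigma$ for all $j$.

For small $\beta$, (20) now follows from (21), (22) and $u_i-u_i^\star=\Delta_i+K_{\theta_i}\tilde x_i$. The bound on the first period follows from (16). ∎

**Theorem 2 (Practical synchronization at the centralized limit).** Let Assumptions 1–4 hold. For every $\varepsilon>0$, there is a periodic common protocol of order $2m+2$, depending only on $\Theta,\Omega,\bar d,H$ and $\varepsilon$, such that for every admissible network, leader and initial state, the states are bounded and

$$
\limsup_{t\to\infty}|y_i(t)-y_i^\circ(t)|\le\varepsilon M,\qquad
\mathcal E_i\le\operatorname{rms}(e_i)\le\mathcal E_i+\varepsilon M\tag{23}
$$

for all $i$. If $y_0^{\rm tr}=0$, then for all $t\ge0$,

$$
\begin{aligned}
\|y(t)-y^\circ(t)\|&\le ce^{-\lambda t}\big(\|x(0)\|+M\big)+\varepsilon M,\\
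\|x(t)\|+\|u(t)\|&\le c\big(\|x(0)\|+M\big).
\end{aligned}\tag{24}
$$

The constants $c,\lambda>0$ depend only on $\Theta$ and $\Omega$.

*Proof.* We may assume $\varepsilon\le1$. Take the law of Proposition 2 with tolerance $\varepsilon/2$, and suppose first that $y_0^{\rm tr}=0$. By (12), the steady-state trajectory of each reference loop is bounded by a constant times $M$, and its output is within $\varepsilon M/2$ of $y_i^\circ$. Hence $x^\star,u^\star,y^\star$ satisfy (24) with $\varepsilon/2$ in place of $\varepsilon$, and with constants depending only on $\Theta$ and $\Omega$.

Apply Theorem 1 with tolerance $\varepsilon'\le1$. By linearity, we can treat the initial state with $\alpha=\lambda$ and the leader with $\alpha=0$. If $\bar\omega\ge1$ bounds the frequencies in $\Omega$, this gives

$$
\|x(t)-x^\star(t)\|\le\varepsilon'\big(e^{-\lambda t}\|x(0)\|+\bar\omega^{\,r+1}M\big),
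$$

together with the corresponding input bounds. Choosing $\varepsilon'$ small proves (24).

A nonzero $y_0^{\rm tr}$ adds a response that tends to zero, by Theorem 1 with a small $\alpha>0$. This proves the first part of (23) and the upper bound on $\operatorname{rms}(e_i)$. The lower bound is Lemma 1. ∎

**Remark 1 (The hitting-time bound cannot be dropped).** Suppose that $\Theta$ contains a triple whose matrix $A$ is not Hurwitz. Give this triple to all followers and let $y_0=0$. Under any common protocol,

$$
x(kh)=\sum_{l=0}^k(L^l\otimes\Phi_{k,l})\,x(0),\qquad\Phi_{k,0}=e^{Akh},\tag{25}
$$

where the $\Phi_{k,l}$ do not depend on the graph. Along any sequence of graphs with bounded in-degrees and $\|L^{-1}\mathbf 1\|\to\infty$, the unit vectors $v=L^{-1}\mathbf 1/\|L^{-1}\mathbf 1\|$ satisfy $Lv\to0$. Initial states $v\otimes\xi$ show that the supremum of the norms of the transition matrices (25) is at least $\|e^{Akh}\|\ge1$, for every $k$. No uniform decay is possible on such a sequence.

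**Remark 2 (Noise).** The bound on $s_j$ in the proof of Theorem 1 also holds for $\bar u^0\ne0$, if $\|\bar u^0\|$ is added to $\Sigma$. The period map of $(x,\bar u)$ is thus exponentially stable, uniformly over the admissible networks. The closed loop is consequently input-to-state stable with respect to bounded process and measurement noise, with gains independent of $N$. These gains can be very large, because the protocol uses high-order finite differences.

Two special cases are of particular interest. The first is the continuous-time setting of [1].

**Corollary 2.1 (State synchronization).** Let $C_i=I$ and $B_i=B$, and let the $A_i$ range over any compact set on which $(A_i,B)$ is controllable. Let Assumption 2 hold, and let the leader be any bounded solution of $\dot x_0=A_0x_0$, with a known bound on $\|A_0\|$. No controller achieves $\operatorname{rms}(x_i-x_0)<\mathcal E_i$. For every $\varepsilon>0$, one periodic common protocol achieves

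$$
\operatorname{rms}(x_i-x_0)\le\mathcal E_i+\varepsilon\sup_t|x_0(t)|
$$

on all these networks. Moreover, $\mathcal E_i=0$ if and only if every $(A_i-A_0)\hat y_\omega$ lies in the complex range of $B$.

*Proof.* Assumptions 3 and 4 hold for an interval $\Omega$. There are at most $n$ frequencies, so Parseval's identity gives $M\le\sqrt n\sup_t|x_0(t)|$. Apply Lemma 1 and Theorem 2. The last claim follows from $A_0\hat y_\omega=\imath\omega\hat y_\omega$. ∎

This qualifies [1, Remark 3]. Controllability alone does not allow even an unrestricted controller to make the error arbitrarily small. Matching along the persistent motion of the leader is necessary, and when it holds a common protocol suffices.

**Corollary 2.2 (Output synchronization).** Let Assumptions 1–3 hold, and suppose that all agents in $\Theta$ are right-invertible, with no invariant zeros in $\imath\Omega$. For every $\varepsilon>0$, one periodic common protocol keeps the states bounded and achieves $\limsup_t\|e(t)\|\le\varepsilon M$ on all admissible networks.

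*Proof.* Here $\mathcal V_\theta(\omega)=\mathbb C^p$, so Assumption 4 holds and $y_i^\circ-y_0\to0$. ∎

The agents in Corollary 2.2 may be unstable and non-minimum phase. They may also differ in order, relative degree and input sign.

### E. The Price in Sampling Rate

The graph bounds do not enter (23) or (24), but they do constrain the step $h$. We quantify this with the potential-theoretic method familiar from matrix iterations [18].

Call a common protocol *uniformly stabilizing* if, for $y_0=0$, the norm of the map $x(0)\mapsto x(kh)$ tends to zero uniformly over the admissible networks. For $\kappa=\bar dH>1$, define

$$
\chi=\operatorname{arcosh}\frac{\kappa}{\kappa-1},\qquad
g(\kappa)=2\sum_{l=0}^\infty\log\coth\frac{(2l+1)\pi^2}{4\chi}.\tag{26}
$$

Since $\chi=\sqrt{2/\kappa}\,(1+O(1/\kappa))$, we have $g(\kappa)\sim4\exp(-\pi^2\sqrt{\kappa/8})$ as $\kappa\to\infty$.

**Theorem 3 (Sampling threshold).** Let Assumptions 1 and 2 hold with $\kappa>1$.

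1. Suppose that $\Theta$ contains $(A,B,C)$ and $(A,-B,C)$, where $A$ has an eigenvalue of real part $a>0$. Every uniformly stabilizing common protocol, periodic or not and of any order, satisfies $ah<g(\kappa)$.
2. For $\Theta=\{(a,1,1),(a,-1,1)\}$ with $a>0$, such a protocol exists if and only if $ah<g(\kappa)$. It can be taken periodic and of order one.
3. For $\Theta=\{(a,1,1)\}$ with $a>0$, such a protocol exists if and only if $ah<\log\frac{\kappa}{\kappa-1}$.

*Proof.* Rescale the weights so that $\bar d=1$ and $H=\kappa$. Put $\varrho=1-1/\kappa$, and let $\mathcal K_\varrho$ be the union of the discs $|z-1|\le\varrho$ and $|z+1|\le\varrho$.

*The Green function.* The map

$$
w=\frac{z-\sqrt{1-\varrho^2}}{z+\sqrt{1-\varrho^2}}
$$

sends the complement of $\mathcal K_\varrho$ in the Riemann sphere onto the annulus $e^{-\chi}<|w|<e^\chi$, with $\infty\mapsto1$ and $0\mapsto-1$. The strip $|\operatorname{Re}s|<\chi$ covers this annulus through $w=e^s$, and its Green function with pole at $0$ is $-\log|\tan(\pi s/(4\chi))|$. Summing over the preimages $s=(2l+1)\pi\imath$, $l\in\mathbb Z$, of $-1$ gives $g_{\mathcal K_\varrho}=g(\kappa)$.

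*Part 1.* Choose $k$ such that all transition matrices at time $kh$ have norm at most $1/4$. On complex vectors their norm is then at most $1/2$.

Consider a directed ring in which each follower gives weight $\varrho$ to its predecessor and $1-\varrho$ to the leader. It has $d_i=1$ and $L^{-1}\mathbf 1=\kappa\mathbf 1$, so it satisfies Assumption 2. As $N$ varies, the eigenvalues of $L$ are dense in the circle $|z-1|=\varrho$.

Let $\Phi_k(z)=\sum_l\Phi_{k,l}z^l$, with the coefficients in (25). Replacing $B$ by $-B$ at all followers replaces $z$ by $-z$. Testing on eigenvectors of $L$ gives $\|\Phi_k\|\le1/2$ on both boundary circles, and hence on $\mathcal K_\varrho$. Applying (2) to $\xi'^*\Phi_k(z)\xi$ for unit vectors $\xi,\xi'$ yields

$$
e^{akh}\le\|\Phi_k(0)\|\le\tfrac12e^{kg(\kappa)} .
$$

Thus $ah<g(\kappa)$.

*Part 2.* It remains to prove sufficiency. Let $\mathbf b$ be the diagonal matrix of input signs, $X=\mathbf bL$ and $\tau=L^{-1}\mathbf 1$. Then $\mathbf 1\le\tau\le\kappa\mathbf 1$, the matrix $I-L$ is nonnegative, and

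$$
(I-L)\tau=\tau-\mathbf 1\le\varrho\tau .
$$

So $I-L$ has norm at most $\varrho$ in the weighted norm $\max_i|v_i|/\tau_i$. From $X-zI=\mathbf b\big((I-z\mathbf b)-(I-L)\big)$ we obtain

$$
\|(zI-X)^{-1}\|\le\frac{\kappa}{\min(|z-1|,|z+1|)-\varrho}\qquad(z\notin\mathcal K_\varrho).
$$

By continuity of (26), there is $\varrho'\in(\varrho,1)$ with $ah<g_{\mathcal K_{\varrho'}}$. For large $k$, the converse part of the Bernstein–Walsh lemma and (1) give a real polynomial $P$ of degree at most $k$ such that $P(0)=e^{akh}$ and $\|P(X)\|\le1/2$ for every admissible network.

Write $x[l]=x(lh)$ and $\varsigma=e^{ah}$. Up to a common scaling of the input, $x[l+1]=\varsigma x[l]+\mathbf bu[l]$. Use $u[l]=\zeta[l]$ for $l<k-1$, and $u[k-1]=\sum_{l<k}c_l\zeta[l]$. One register suffices to form this sum, and

$$
x[k]=\Big(\varsigma(\varsigma I+X)^{k-1}+X\sum_{l=0}^{k-1}c_l(\varsigma I+X)^l\Big)x[0].
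$$

The $c_l$ can be chosen to produce any real polynomial of degree at most $k$ with constant term $\varsigma^k$, in particular $P$. Periodic repetition halves $\|x\|$ every $k$ steps.

*Part 3.* Necessity follows as in Part 1, using the single disc $|z-1|\le\varrho$, for which $g_{\mathcal K}=\log(1/\varrho)$. For sufficiency, the constant gain $u=-\varsigma\zeta$ gives $x[l+1]=\varsigma(I-L)x[l]$. This contracts in the weighted norm when $\varsigma\varrho<1$. ∎

## V. Examples

### A. Heterogeneous Harmonic Oscillators

The continuous-time example of [1] has

$$
A_i=\begin{bmatrix}0&\omega_i\\-\omega_i&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=I,
$$

with a leader at 50 Hz and followers between 40 and 60 Hz. The space $\mathcal V_{\theta_i}(\omega_0)$ is spanned by $\operatorname{col}(\omega_i,\imath\omega_0)$, and the leader's phasor is a multiple of $\operatorname{col}(1,\imath)$. Since $|x_0|$ is constant, (6) gives

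$$
\mathcal E_i=\frac{|\omega_i-\omega_0|}{\sqrt{2(\omega_i^2+\omega_0^2)}}\,|x_0| .
$$

The limit is about $0.110\,|x_0|$ at 40 Hz and $0.091\,|x_0|$ at 60 Hz. No controller improves on these values. By Corollary 2.1, one protocol approaches them for all followers, on every graph that meets given bounds $\bar d$ and $H$.

### B. Limits of Time-Invariant Protocols

Keep $B$ and $C$, and take the two controllable types

$$
A_\pm=\begin{bmatrix}1&\pm1\\0&0\end{bmatrix}.
$$

Consider a single follower with unit weight. Apply a proper continuous-time controller with transfer matrix $[\,n_1\ \ n_2\,]/d$, where $d$ is its monic characteristic polynomial. The closed-loop polynomials

$$
(s-1)\big(s\,d(s)-n_2(s)\big)\mp n_1(s)
$$

are monic, and their values at $s=1$ sum to zero. They cannot both be Hurwitz. Thus no common controller of this kind works, whatever its order; see [19] for related discrete-time obstructions. Theorem 2 applies to arbitrary mixtures of the two types.

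### C. Required Sampling Rate

Take scalar agents and $\kappa=10$. With known input signs, Theorem 3 gives a threshold for $ah$ of about $0.105$. With unknown signs, the threshold is $g(10)\approx1.0\times10^{-4}$. Ignorance of the signs therefore raises the minimum sampling rate about a thousandfold, however much memory the linear protocol uses.

## VI. Conclusions

For compact families of minimal linear agents that meet a constant-rank condition, on fixed directed graphs with bounded in-degrees and hitting times, a common periodic protocol approaches the mean-square accuracy limit of centralized control. Its order depends only on the number of inputs, and its bounds on states and inputs do not depend on the graph. The remaining error is the distance from the leader's motion to the motions that each agent can produce. The restriction to a common protocol instead constrains the sampling rate, and we computed this constraint exactly for unstable scalar agents with unknown signs.

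The construction establishes what is achievable, and its period and noise gain may be very large. It does not determine the best accuracy of a constant gain. The optimal accuracy at a prescribed sampling rate or noise level remains open, as does the case of time-varying graphs.
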